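# Almost Sure Consensus Rates in Moving Neighborhood Networks Can Depend on the Prime Factors of the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the almost sure exponential rate of consensus for a fixed number $n$ of agents that perform independent random walks on a large graph. Agents at the same node interact through random bidirectional links, each of strength below $1/n$. On a vertex-transitive digraph with $m$ nodes and mixing time $O(m)$, the rate has the mean-field order $1/m$ if $n$ is a power of two, and the order of the inverse meeting time otherwise. We also treat equal link strengths on a fixed graph with a junction, whose edges are subdivided into paths of length $m$. There the rate has order $1/m$ for $n=2^k$, $(\log m)/m^2$ for $n=3\cdot2^k$, $(\log\log m)/m^2$ for $n=9\cdot2^k$, and $1/m^2$ for all other $n$. In the last three cases the upper bound excludes a set of coupling strengths whose measure is exponentially small in the constant of the bound.

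## 1. Introduction

In a moving neighborhood network, agents wander on a graph and communicate only when they meet. Skufca and Bollt [15] introduced the model to ask whether oscillators can synchronize although their communication graph is typically disconnected. Sufficient conditions were obtained by fast switching arguments [11, 16], which replace the network by its time average. Shang [13] considered weighted directed graphs and unreliable links, and studied almost sure consensus under a balance condition.

For synchronization one needs to know the rate of consensus. Coupled chaotic maps are linearly stable when their Lyapunov exponent is below the almost sure consensus rate $\gamma$, and unstable when it is above [9]. The averaged network predicts that $\gamma$ has the order of $\pi^T\pi$, where $\pi$ is the stationary law of a walker. Departures from fast switching have been observed numerically [4]. Rigorous work on related models includes spectral bounds for agents whose positions are resampled independently at each step [12], and results on Kuramoto oscillators carried by random walkers [5]. To our knowledge, the order of $\gamma$ was not known even for three walkers on a planar torus.

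We determine this order for two classes of graphs, with the number $n$ of agents fixed and with bidirectional links of strength below $1/n$. The answer depends on the prime factorization of $n$.

Theorem 1 covers all vertex-transitive digraphs whose mixing time is at most a constant times their size. For example, on a planar torus with $m$ nodes, $4$ or $8$ agents agree at rate of order $1/m$, while $3$, $5$, $6$ or $7$ agents agree at rate of order $1/(m\log m)$. On other digraphs in the class the ratio is a power of $m$. No tuning of weights or link probabilities is involved.

Theorem 2 covers networks of long corridors with a junction, for equal weights and typical coupling strength. Near collisions of three walkers matter there, so the prime $3$ also enters and four different orders occur.

Powers of two are familiar from gossip with weight exactly $1/2$, which can terminate from every initial state only if $n=2^k$ [1, 8, 14]. Coviello Gonzalez and Chrobak [2] characterized the individual vectors that such averaging can equalize, and we use their theorem. Our update matrices are invertible, so termination never occurs. The arithmetic appears because walkers meet in long bursts, and a burst acts almost like an exact average. The main difficulty is to bound $\gamma$ from above, that is, to control cancellations in a product of nearly singular, dependent random matrices. For Theorem 2 we also use Herman's idea [6] of exploiting subharmonicity in a parameter.

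Section 2 describes the model. Section 3 states the auxiliary lemmas and the two theorems, and Section 4 proves them.

## 2. Problem setup

Let $\bar G$ be a finite weighted digraph, with loops allowed, and let $Q$ be the transition matrix of its random walk.

**Assumption 1.** $Q$ is irreducible and aperiodic.

Write $\pi$ for the stationary law. The mixing time $t_{\rm mix}$ is the least $t\ge1$ with $\max_x\|Q^t(x,\cdot)-\pi\|_{TV}\le1/4$. After $kt_{\rm mix}$ steps this distance is at most $2^{-k}$. The meeting time $t_{\rm meet}$ is the expectation of the first positive time at which two independent walkers share a node, maximized over their starting nodes.

Agents $1,\dots,n$, with $n\ge2$, walk independently according to $Q$. Two agents *meet* when they share a node. At each meeting, $i$ and $j$ are *linked* with probability $p_{ij}=p_{ji}>0$, independently of everything else. The links at time $t$ form an undirected graph $G(t)$, with weights $b_{ij}=b_{ji}>0$ and Laplacian $L(t)$. The states obey the protocol of [13],
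$$X(t+1)=F(t)X(t),\qquad F(t)={\rm Id}-\varepsilon L(t).\tag{1}$$

**Assumption 2.** $0<\varepsilon b_{ij}<1/n$ for all $i\neq j$.

Then $F(t)$ is symmetric, stochastic and positive definite.

Let $\mathcal M$ be the line of constant vectors. For a set $S$ of agents, let $J_S$ be the matrix that replaces the coordinates in $S$ by their mean and fixes the others. We call it a *pair averaging* if $|S|=2$ and a *triple averaging* if $|S|=3$. Put $J=J_{\{1,\dots,n\}}$. For a matrix $M$ with unit row and column sums, let $|M|=\|M-J\|$ be its Euclidean operator norm on $\mathcal M^\perp$.

The walkers are stationary unless stated otherwise. With $\Phi(t)=F(t-1)\cdots F(0)$, Kingman's theorem [7] gives the deterministic *consensus rate*
$$\gamma=-\lim_{t\to\infty}\frac1t\log|\Phi(t)|=\sup_{t\ge1}\frac1t\,\mathbb E\big[-\log|\Phi(t)|\big]\quad\text{a.s.}\tag{2}$$
The expectations in (2) also converge to $\gamma$. Since $\pi>0$, the almost sure limit is the same for all initial positions.

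**Remark 1.** This is the bidirectional case of [13]. When only two agents occupy a node, the balance condition of that paper already forces their interaction to be symmetric.

**Remark 2.** The constants $c,C>0$ may change from line to line. They may depend on $n$ and on the other fixed parameters, but never on the size parameter $m$. We write $a\asymp b$ for $cb\le a\le Cb$. No uniformity in $n$ is claimed.

## 3. Preliminaries and main results

We start with two elementary bounds.

**Lemma 1.** *If the union of $G(0),\dots,G(t-1)$ is connected, then $|\Phi(t)|\le1-c$. Moreover, on every graph,*
$$c/t_{\rm meet}\le\gamma\le C\pi^T\pi .$$

Next we record what exact averagings can achieve. Let $n'$ be the odd part of $n$.

**Lemma 2.** *(a) If $n'>1$, some product $W$ of pair averagings satisfies $W-J=ww^T$, where $w\in\mathcal M^\perp$ and $0<\|w\|\le1$.*

*(b) If $n'=3^b$ with $b\ge0$, then $J$ is a product of pair averagings and at most $b$ triple averagings.*

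A *letter* is a connected graph on a set $S$ of at least two agents. Its matrix is ${\rm Id}-\varepsilon L_S$, where $L_S$ is its Laplacian. Listing the nontrivial components of $G(0),G(1),\dots$ in time order, with ties broken by a fixed rule, gives a *word* whose product is $\Phi$. The matrix of a pair letter is
$$J_{\{i,j\}}+(1-2\varepsilon b_{ij})\big({\rm Id}-J_{\{i,j\}}\big).\tag{3}$$

The *predecessor* of a letter is the latest earlier letter that shares an agent with it. A pair letter equal to its predecessor is a *repeat*, and every other letter is *new*. A *run* of a triple $A$ is a set $R$ of letters of the word, all contained in $A$, such that every letter that intersects $A$ and lies between two members of $R$ belongs to $R$.

The next lemma concerns $\varepsilon=1/2$. This value lies outside Assumption 2 and serves only as a tool.

**Lemma 3.** *Let $\varepsilon=1/2$ and $b_{ij}\equiv1$. Let $r\in\{0,1,2\}$, and suppose that $n'$ does not divide $3^r$. In a finite word with product $M$, choose at most $r$ runs, any two of which are disjoint or belong to different triples. If $N_0$ new letters lie outside these runs, then*
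$$|M|\ge e^{-C(N_0+1)}.$$

We also need a form of Cartan's classical estimate.

**Lemma 4.** *Let $f$ be a polynomial with $|f|\le1$ on the unit disc and $|f(0)|\ge e^{-a}$, where $a>0$. For $z_0<1$ and $\lambda>0$,*
$${\rm Leb}\{z\in[0,z_0]:|f(z)|\le e^{-\lambda a}\}\le Ce^{-c\lambda},$$
*where $c,C$ depend only on $z_0$.*

We can now state the results. Call $\bar G$ *vertex-transitive* if the permutations of its nodes that preserve $Q$ act transitively. Reversibility is not required.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\bar G$ be vertex-transitive with $m$ nodes and $t_{\rm mix}\le Km$. Then*
$$\gamma\asymp\begin{cases}1/m,&\text{if $n$ is a power of two},\\ 1/t_{\rm meet},&\text{otherwise}.\end{cases}$$
*The constants depend only on $n$, $K$, $\varepsilon$, $(b_{ij})$ and $(p_{ij})$.*

For the second result, fix a finite connected simple graph $H$ with a vertex of degree at least three. Let $H_m$ be obtained by replacing each edge with a path of length $m$, called a *corridor*. A walker stays put with probability $1/2$ and otherwise moves to a uniformly chosen neighbor. Define
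$$\varphi_n(m)=\begin{cases}1/m,&n'=1,\\ (\log m)/m^2,&n'=3,\\ (\log\log m)/m^2,&n'=9,\\ 1/m^2,&\text{otherwise}.\end{cases}$$

**Theorem 2.** *Let $b_{ij}\equiv1$ and $0<\varepsilon_0<\varepsilon_1<1/n$. For all sufficiently large $m$, the rate on $H_m$ satisfies $\gamma(\varepsilon)\ge c\,\varphi_n(m)$ for every $\varepsilon\in[\varepsilon_0,\varepsilon_1]$, and*
$${\rm Leb}\{\varepsilon\in[\varepsilon_0,\varepsilon_1]:\gamma(\varepsilon)>\lambda\varphi_n(m)\}\le Ce^{-c\lambda}\qquad\text{for all }\lambda>0.\tag{4}$$
*If $n$ is a power of two, then $\gamma(\varepsilon)\le C/m$ on the whole interval. The constants depend only on $n$, $H$, $\varepsilon_0$, $\varepsilon_1$ and $(p_{ij})$.*

## 4. Proofs

We prove the four lemmas and then the two theorems.

**Proof of Lemma 1.** We use the cut argument of [10]. Since $\varepsilon\|L\|<1$,
$$\|Fx\|^2\le\|x\|^2-\varepsilon x^TLx .$$
The sorted coordinates of a unit vector in $\mathcal M^\perp$ have a gap of at least $n^{-3/2}$. This gap cannot shrink until a link joins its two sides, and at that step the squared norm drops by at least $c$. This proves the first claim.

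From any start, the expected wait for a link between $1$ and $j$ is at most $t_{\rm meet}/p_{1j}$. So the union graph is connected by time $Ct_{\rm meet}$ with probability at least $1/2$, and (2) gives the lower bound. Finally, each letter multiplies norms by at least $1-\varepsilon n\max b_{ij}>0$, and the expected number of letters per step is at most $n^2\pi^T\pi$. $\square$

**Proof of Lemma 2.** For $n\le3$ the claims are immediate, with $W=J_{\{1,2\}}$. Let $n\ge4$. By [2, Theorem 1(a)], an integer vector with zero sum can be sent to $0$ by pair averagings if and only if the following holds: whenever its entries are all congruent modulo an odd number, they are divisible by that number. We use this consequence:

$(*)$ An integer vector with zero sum that is nonconstant modulo every odd prime divisor of $n$ can be sent to $0$.

Indeed, we may divide the vector by the gcd of its entries. If the result is constant modulo an odd prime $p$, the constant is nonzero, so $p\mid n$, which is excluded.

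Suppose the image of $\mathcal M^\perp$ under a product of pair averagings has dimension at least two. Its integer points form a direct summand of $\mathbb Z^n$ of the same rank, so their reduction modulo any prime contains a nonconstant vector. The Chinese remainder theorem gives a nonzero vector in the image to which $(*)$ applies. Hence further averagings lower the rank. We arrive at a product $W_0$ of rank at most one on $\mathcal M^\perp$.

If $n'>1$, then $W_0\ne J$, because $W_0$ has dyadic entries. Thus $W=W_0^TW_0$ proves (a).

For (b), we may assume that $W_0\mathcal M^\perp$ is spanned by a primitive integer vector $x$. If $b=0$, apply $(*)$. Otherwise let the *level* of $x$ be the largest $j$ for which $x$ is constant modulo $3^j$. Primitivity and the zero sum give $j\le b$.

If $j\ge1$, write $x=a\mathbf 1+3^jy$ with $y$ nonconstant modulo $3$. Since $n\ge4$, two triples differing in one element have different $y$-sums modulo $3$. So one of them, $A$, has $y$-sum $s\not\equiv0$. The integer vector $J_Ax$ equals $a+3^{j-1}s$ on $A$ and is congruent to $a$ modulo $3^j$ elsewhere. Its level is therefore $j-1$. After at most $b$ such steps, $(*)$ applies. $\square$

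**Proof of Lemma 3.** By (3), pair letters are now projections. Deleting all repeats leaves $M$ unchanged, creates no repeats, and leaves runs as runs. Consecutive members of a run are then never the same pair.

We first make the runs disjoint. A letter common to runs $R,R'$ of different triples $A,A'$ is the pair $A\cap A'$. Suppose it had a successor in both runs. The earlier successor intersects this pair, so it belongs to both runs and is the same pair, which is impossible. Thus a common letter is last in one of the runs, and we remove it from that run.

Now move all letters of each run back to the position of its first letter. This never interchanges two letters that share an agent, so $M$ is unchanged. Hence $M$ is a product of $N_0$ letters, each of norm at most $n$, and one matrix for each run. Decreasing $r$ if necessary, let the run lengths be $N_1\le\dots\le N_r$.

On the zero-sum plane of a triple $A$, a three-agent letter has norm $1/2$, and so does a product of two different pair letters. A run of length $N$ therefore has norm $1$ and lies within $2^{-\lfloor N/2\rfloor}$ of $J_A$.

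Let $M_j$ be obtained from $M$ by replacing each run of index greater than $j$ with its $J_A$, and put $s_j=N_0+\dots+N_j$. The entries of $M_j$ lie in $2^{-s_j}3^{-r}\mathbb Z$, and $1/n$ does not. Consequently
$$|M_j|\ge\frac{2^{-s_j}}{9n},\qquad\text{and}\qquad \|M-M_j\|\le2n^{N_0}2^{-\lfloor N_{j+1}/2\rfloor}\quad\text{for }j<r.$$
Take the first $j\ge0$ such that $j=r$ or $N_{j+1}\ge C_0(s_j+1)$, with $C_0$ large. Then $|M|\ge|M_j|/2$ and $s_j+1\le(C_0+1)^2(N_0+1)$. $\square$

**Proof of Lemma 4.** By Blaschke factorization, $-\log|f|$ is the sum of a nonnegative harmonic function and the Green functions $u_\zeta(z)=\log|(1-\bar\zeta z)/(z-\zeta)|$ of the zeros in the disc. On $[0,z_0]$ the harmonic term is at most $C$ times its value at $0$, and
$$u_\zeta(z)\le Cu_\zeta(0)\Big(1+\log\frac2{|z-\zeta|}\Big).$$
The latter is immediate if $|\zeta|\le(1+z_0)/2$, and follows from Harnack's inequality otherwise. The values of all terms at $0$ sum to at most $a$. Convexity of the exponential now gives $\int_0^{z_0}|f|^{-c/a}\,dz\le C$ for small $c$. Apply Markov's inequality. $\square$

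**Proof of Theorem 1.**

*Step 1. Estimates for two walkers.* Let $q(t)$ be the probability that two stationary walkers meet during $t$ consecutive times. This function is subadditive and $q(1)=1/m$. Put $g=1/q(m)$.

The matrix $Q$ is doubly stochastic. Bounding the Euclidean norm by the geometric mean of the maximal absolute row and column sums shows that $Q^{kt_{\rm mix}}$ has norm at most $2\cdot2^{-k/2}$ on functions of mean zero. The same bound holds for the pair chain. Divide time into *slots* of length $m$. The indicators of a meeting in two slots at distance $j$ then have covariance at most $Ce^{-cj}/g$, and Chebyshev's inequality gives
$$q(jm)\ge1-Cg/j .$$
Combining this with mixing, and with $q(t)\le\min(t/m,\lceil t/m\rceil/g)$, we obtain $t_{\rm meet}\asymp mg$.

By Lemma 1, it remains to prove $\gamma\ge c/m$ when $n'=1$, and $\gamma\le C/(mg)$ when $n'>1$. The same lemma settles both when $g$ is bounded, so we assume that $g$ is large.

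For two distinct pairs of agents,
$$\mathbb P(\text{both pairs meet during $t$ given consecutive times})\le2q(t)^2.\tag{5}$$
To see this, stop at the first meeting of one pair. The other pair contains a walker outside the first, whose position is uniform and independent of its partner's. By transitivity, it meets its partner within $t$ times with probability $q(t)$.

Call a link an *exit* if the same pair has no link in the next $m$ steps. By transitivity, the conditional probability of this given the past is a number $a_{ij}$ that does not depend on the node. Decomposing according to the last link in a slot gives $m(p_{ij}/m)a_{ij}\le q(m)$. Hence
$$a_{ij}\le C/g.\tag{6}$$

Let $\theta=1/(256n^2)$, and let $T$ be least with $q(T)\ge\theta$. Then $T\asymp mg$, and $q(T)\le2\theta$ because $1/m\le1/g$. Let $Z$ count the meetings of a given pair in $[0,T)$, so that $\mathbb EZ=T/m$. Let $\Gamma$ be its expectation when the two walkers start together. The Markov property gives
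$$q(T)\Gamma\le2T/m,\qquad \mathbb EZ^2\le2\Gamma\,\mathbb EZ\le4(\mathbb EZ)^2/q(T).\tag{7}$$
In particular, from any start the expected number of links in $T$ steps is at most $Cg$.

The Paley–Zygmund inequality, applied conditionally on $Z>0$, gives $\mathbb P(Z\ge T/m)\ge\theta/16$. So the pair has at least $cg$ links with probability at least $\theta/32$. By (5), with probability at least $\theta/32-4n^2\theta^2=\theta/64$, this happens and no other pair meets in $[0,T)$.

*Step 2. Prescribing a product.* Fix $\ell$. Form a *block* from an initial period of length $kt_{\rm mix}$, followed by $\ell$ repetitions of a gap of length $kt_{\rm mix}$ and a window of length $T$. Start from arbitrary positions. At the end of the initial period choose pairs $S_1,\dots,S_\ell$, in any way that depends on the past.

The block is a *success* if no meeting occurs in the gaps and, for each $a$, only $S_a$ meets in window $a$ and it has at least $cg$ links there. This has probability at least
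$$(\theta/64-n2^{-k})^\ell-n2^{-k}-\ell n^2\lceil kK\rceil/g\ \ge\ c,$$
if we first fix $k$ large and then take $g$ large. The block has length $T_1\asymp mg$. By (3), on success the product after the initial period is within $e^{-cg}$ of $J_{S_\ell}\cdots J_{S_1}$.

If $n'=1$, choose the pairs from Lemma 2(b). Then $\mathbb E[-\log|\Phi(T_1)|]\ge cg$, and (2) gives $\gamma\ge c/m$.

*Step 3. Cycles.* Now let $n'>1$. Take $W$ from Lemma 2(a), and let $x$ be an integer vector spanning $W\mathcal M^\perp$. If $M$ is a product of $N$ pair averagings, then $Mx\ne0$, since the dyadic matrix $MW$ differs from $J$. Therefore
$$\|Mx\|\ge2^{-N}.\tag{8}$$

Each transposition equals $2J_{\{i,j\}}-{\rm Id}$, and the permutations of any nonzero $v\in\mathcal M^\perp$ span $\mathcal M^\perp$. By compactness, for every unit $v\in\mathcal M^\perp$ there is a product $U$ of at most $n$ pair averagings with $\|WUv\|\ge c$.

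Start from $X(0)=x$ and divide time into blocks. In each block prescribe the product $WU$, with $U$ chosen for the direction of $X$ at the end of the initial period. By repeating a factor we give all these products the same length $\ell$. After a success, $X/\|X\|$ is within $e^{-cg}$ of $\pm x/\|x\|$.

The ends of successful blocks cut time into *cycles*. The *loss* over a time interval is the decrease of $\log\|X\|$ there. It is nonnegative and at most $C$ times the number of links in the interval.

A *clash* is a time at which one pair is linked and a different pair is linked then or in the preceding $m$ steps. In a given cycle let $\sigma$ be the first clash, or the end of the cycle if there is none. Before $\sigma$, the word of the cycle consists of maximal strings of equal pair letters, with lengths $k_1,\dots,k_N$. Consecutive strings are more than $m$ steps apart, so every string but the last ends in an exit. Let $V$ be the number of links in the whole cycle.

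At any stopping time in a cycle, the conditional expectation of the number of remaining links is at most $Cg$, by (7) and Step 2. By (6), that of the number of remaining strings is at most $C$. Iterating Markov's inequality, the remaining parts of $V/g$ and of $N$ have uniform exponential tails.

*Step 4. The loss in a cycle.* Call the cycle *regular* if
$$\min(g,k_1,\dots,k_{N-1})\ge C_1(N+1),$$
where $C_1$ is large. In a regular cycle, replace the initial direction by $\pm x/\|x\|$, and replace the first $N-1$ strings by exact averagings. Replace the last string as well if $k_N\ge C_1(N+1)$. The total error is less than half of the lower bound $2^{-N}/\|x\|$ supplied by (8). A shorter last string costs at most $Ck_N$. So the loss before $\sigma$ is at most $C(N+1)$.

We claim that, conditionally on the past at the start of the cycle,
$$\mathbb E[V;\text{ the cycle is not regular}]\le C.\tag{9}$$
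By Cauchy–Schwarz, the event $C_1(N+1)>g$ contributes at most $Cge^{-cg}$.

Next fix $j,k\ge1$. Let $s$ be the time of the $k$th letter of the $j$th string, with $s=\infty$ if there is none. Let $V_s$ count the links of the cycle up to $s$. If $k_j=k$ and $j<N$, no link occurs in $(s,s+m]$. Condition first at $s+m$, using the exponential tails, and then at $s$, using (6). This gives
$$\begin{aligned}\mathbb E[V;\ j<N,\ k_j=k<C_1(N+1)]&\le\frac Cg\,e^{-c(k/C_1-j)_+}\,\mathbb E[V_s+g;\ s<\infty]\\&\le Ce^{-c(k/C_1-j)_+}e^{-cj}.\end{aligned}$$
The last inequality uses Cauchy–Schwarz and $\{s<\infty\}\subset\{N\ge j\}$. Summing over $j$ and $k$ proves (9).

Thus the expected loss before $\sigma$ is at most $C$ per cycle. After a clash, the conditional expected loss in the rest of the cycle is at most $Cg$. By (5), a slot contains a clash with probability at most $C/g^2$, and each slot intersects at most two cycles. At most $t/T_1+1$ cycles begin before time $t$. Since $\|X(t)\|\le|\Phi(t)|\,\|x\|$, we conclude that
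$$\gamma\le\frac C{T_1}+Cg\cdot\frac1{mg^2}\le\frac C{mg}.\qquad\square$$

**Proof of Theorem 2.** The upper bound for $n'=1$ is in Lemma 1.

*Step 1. Random walk estimates.* A ball of radius $R\ge1$ in $H_m$ has size comparable to $R\wedge m$. Summing differences along geodesics from its center gives a Poincaré inequality with constant $CR^2$. Delmotte's theorem [3] says that, for a lazy simple walk of bounded degree, volume doubling and this inequality imply two-sided Gaussian bounds. Here they read
$$\frac c{\sqrt t\wedge m}\,e^{-Cd(x,y)^2/t}\le Q^t(x,y)\le\frac C{\sqrt t\wedge m}\,e^{-cd(x,y)^2/t}\qquad(t\ge1\vee d(x,y)).\tag{10}$$

Let $\Delta(t)$ be the greatest distance of any agent from its starting node up to time $t$. By (10) and the strong Markov property, $\mathbb P(\Delta(t)\ge\xi)\le Ce^{-c\xi^2/t}$.

For a triple $A$, let $D_A(t)$ be the diameter of its positions. From any start, for $t,\rho\ge1$ and $\xi\ge0$,
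$$\mathbb P(D_A(t)\le\rho,\ \Delta(t)\ge\xi)\le\frac{C\rho^2}{t\wedge m^2}\,e^{-c\xi^2/t}.\tag{11}$$
Indeed, sum over the agent that travels the distance $\xi$. Condition on its path and, if it is outside $A$, also on the path of one member of $A$. The other two members must each lie in a given ball of radius $\rho$.

Summing the lower bound in (10) over nearby triples of nodes gives
$$\mathbb P(D_A(t)\le\rho)\ge c\rho^2/t\qquad\text{if }D_A(0)\le\sqrt t\text{ and }1\le\rho^2\le t\le m^2.\tag{12}$$

For a time interval $I$ of length $u\ge1$, let $E_A(I)$ be the event that the meetings inside $A$ during $I$ connect $A$. If the diameter at the start of $I$ is $D$, this event forces some agent to travel $D/4$. So, if $I$ starts at time $t\ge1$, then (11) yields
$$\mathbb P(E_A(I))\le\frac{Cu}{t\wedge m^2}.\tag{13}$$
For stationary walkers the bound is $Cu/m^2$.

*Step 2. Prescribing encounters.* We use three constructions. In the first two, $\delta>0$ is fixed and $R\le m$ is a sufficiently large scale.

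(a) *Routes.* With probability at least $c$, a walker stays within $\delta R$ of a given route that starts at its position, has speed $O(1/R)$ and lasts $O(R^2)$ steps. To see this, cut time into pieces of length $\eta R^2$. By (10), a walker within $\sqrt\eta R$ of the route at the start of a piece is again so at its end with probability at least $c_0$, where $c_0$ does not depend on small $\eta$. For small $\eta$, the probability of traveling $\delta R/2$ within the piece is below $c_0/2$. The number of pieces is bounded.

(b) *Pairs.* If two walkers start within distance $\sqrt t$, where $t\le m^2$ is large, their number of meetings in $t$ steps has mean at least $c\sqrt t$ and second moment at most $Ct$. Take $t=\eta R^2$ with $\eta$ small. By Paley–Zygmund, with probability at least $c$ they have at least $cR$ links and neither travels $\delta R$.

(c) *Triples.* Let $A=\{i,j,k\}$ start within $\sqrt\eta\,m/4$ of the middle of a corridor, with $\eta$ small. Let $h_0\le h\le\frac12\log m$, with $h_0$ large. We claim that the following has probability at least $c/h$. Within $(\eta+e^{-h})m^2$ steps, and without leaving the middle half of the corridor, the triple produces at least $ch^2$ occurrences of the letter $\{i,j\}$ immediately followed by $\{j,k\}$.

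Put $\rho=me^{-h}$. Count the times in $[\eta m^2/2,\eta m^2]$ at which $D_A\le\rho$ and no member has yet traveled $m/10$. By (11) and (12), this count has mean at least $c\rho^2$, and its second moment is at most $C\rho^2h$ times its mean. So such a time exists with probability at least $c/h$. Restart the clock at the first one.

Let $u$ range over the powers of $4$ in $[\rho^2,\rho^2e^{h/2}]$, and let $a$ range over the integers in $[1,e^{h/2}/4-1]$. Call the interval $[4ua,4u(a+1))$ *useful* if its second quarter contains links of $\{i,j\}$ and no others, its third quarter contains no links, and its last quarter contains links of $\{j,k\}$ and no others.

Given $D_A\le\sqrt u$ at its start, the interval is useful with probability at least $c$, by (a) and (b) at scale $\sqrt u$. By (12), it is therefore useful with probability at least $c/a$. So the total number $Z$ of useful intervals has $\mathbb EZ\ge ch^2$. By (13), the count for each fixed $u$ has second moment at most $Ch^2$. Minkowski's inequality gives $\mathbb EZ^2\le Ch^4$, and hence $\mathbb P(Z\ge ch^2)\ge c$.

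Each useful interval yields an occurrence whose two letters are between $u$ and $3u$ steps apart, so these occurrences are distinct. They all happen within $m^2e^{-h}$ steps. In that time a further displacement of $m/10$ has probability at most $C\exp(-ce^h)$. This proves the claim.

*Step 3. The lower bounds.* Three corridors at a junction can be used as stacks to put the agents in any order without two of them touching. Fix a sequence $S_1,\dots,S_\ell$ of pairs and at most $b$ triples. With probability at least $c$, the agents start in prescribed, well separated parts of these corridors.

For each $a$ in turn, use (a) to bring $S_a$ to the middle of the first corridor and to hold the other agents apart in the other two. Apply (b) or (c), and then separate $S_a$ again. Extra links inside $S_a$ during its approach and separation do no harm. We choose the durations so that the schedule ends before time $m^2$, and hold the agents apart for the remaining time.

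The whole schedule has probability at least $ch^{-b}$. By (3), each pair phase has product within $e^{-cm}$ of $J_{S_a}$. By Lemma 1 for three agents, each triple phase has product within $e^{-ch^2}$ of $J_{S_a}$.

If $n'=3^b$, take the sequence from Lemma 2(b). For $b=0$ we get $\mathbb E[-\log|\Phi(m^2)|]\ge cm$. For $b=1,2$ we get $\mathbb P(-\log|\Phi(m^2)|\ge ch^2)\ge ch^{-b}$, and thus
$$\mathbb E[-\log|\Phi(m^2)|]\ge c\int_{h_0}^{(\log m)/2}h^{1-b}\,dh .$$
This has order $\log m$ for $b=1$ and $\log\log m$ for $b=2$. For all other $n$, take pairs forming a connected graph and use Lemma 1. In each case (2) gives $\gamma\ge c\varphi_n(m)$.

*Step 4. Reduction to $\varepsilon=1/2$.* From now on $n'>1$. Let $\gamma_*$ be the limit (2) at $\varepsilon=1/2$, which exists by Kingman's theorem. We shall prove
$$\gamma_*\le C\varphi_n(m).\tag{14}$$

This implies (4), as follows. Put $z=1-2\varepsilon$. For complex $|z|\le1$, a pair letter has norm at most $1$ by (3), and any other letter has norm at most $n+1$. The number $K_t$ of other letters before time $t$ satisfies $\lim K_t/t\le C/m^2$.

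Let $f_t(z)$ be $(n+1)^{-K_t}$ times an entry of $\Phi(t)-J$ that has the largest modulus at $z=0$. Then $|f_t|\le1$ on the disc, and almost surely $|f_t(0)|\ge e^{-C\varphi_n(m)t}$ for large $t$. If $\gamma(\varepsilon)>\lambda\varphi_n(m)$, then almost surely $|f_t(1-2\varepsilon)|\le e^{-\lambda\varphi_n(m)t}$ for large $t$. Fubini's theorem, Lemma 4 and Fatou's lemma now give (4).

*Step 5. Charging letters.* Set $\varepsilon=1/2$ and extend the stationary process to all integer times. Call the block $[jm^2,(j+1)m^2)$ *good* if its product is the matrix $W$ of Lemma 2(a). By Step 3 and (10), a block is good with conditional probability at least $c$, given the history up to $m^2$ steps before it. The walks are reversible, and goodness is preserved by time reversal because $W$ and all $F(t)$ are symmetric.

A *stretch* is the possibly empty interval between consecutive good blocks. If $M_1,M_2,\dots$ are the products over successive stretches, then
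$$WM_kW\cdots WM_1W-J=\Big(\prod_{a=1}^kw^TM_aw\Big)ww^T,\qquad |w^TM_aw|\ge|WM_aW|.\tag{15}$$

In a stretch, the letters that intersect a triple $A$ without being contained in it divide the letters contained in $A$ into runs. We call these runs the *episodes* of $A$.

Give each new letter with at most three agents a triple and an *age*. A three-agent letter gets its own triple and age $1$. For a pair letter, form the triple by adding an agent of its predecessor, chosen by a fixed rule, and let the age be the time since the predecessor. The *depth* of the letter is the integer $h\ge0$ with
$$m^22^{-h-1}<\text{age}\le m^22^{-h},$$
and ages above $m^2$ get depth $0$. Thus $h\le2\log_2m$. A letter in a stretch is assigned to the episode of its triple that contains it. The depth of an episode is the greatest depth assigned to it.

Let $r=0$ if $n'=3$, let $r=1$ if $n'=9$, and let $r=2$ otherwise. In each stretch select the $r$ deepest episodes that have assigned letters, or all of them if there are fewer. A new letter of the stretch is *charged* unless it is assigned to a selected episode.

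Apply Lemma 3 to $WM_aW$, using a fixed word for $W$. Passing from the infinite word to this finite one creates at most $C$ additional new letters. So $-\log|WM_aW|$ is at most $C$ times one plus the number of charged letters in the stretch.

Let $\nu_h$ be the expected number of charged letters of depth $h$ in the block $[0,m^2)$. Letters with four or more agents have expected number $O(1/m)$ per block. By (15) and the ergodic theorem,
$$m^2\gamma_*\le C+C\sum_{0\le h\le2\log_2m}\nu_h .$$
Letters of depth $h$ on the same set of agents are more than $m^22^{-h-1}$ steps apart, so bounded depths contribute $O(1)$. Therefore (14) follows once we prove, for large $h$, that
$$\nu_h\le\begin{cases}C,&r=0,\\ C/h,&r=1,\\ C(\log h)^2/h^2,&r=2.\end{cases}\tag{16}$$

*Step 6. A hitting estimate.* Fix a large $h\le2\log_2m$, and put
$$u=\lfloor m^22^{-h}\rfloor,\qquad\rho=m2^{-h/4},\qquad\delta=h^{-10}.$$
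Then $\delta m\ge4\rho\ge4$. Start from arbitrary positions, with an arbitrary offset of the blocks. Let $\zeta$ be the end of the first good block lying entirely after time $0$. For $\xi>0$ we claim that
$$\mathbb P\big(\exists\,s\le\zeta,\ \exists\text{ a triple }B:\ D_B(s)\le\rho,\ \Delta(s)\ge\xi\big)\le\frac Ch\Big(1+\log_+\frac m\xi\Big).\tag{17}$$

Fix $B$, and count the times $s\le4m^2$ with $D_B(s)\le\rho$ and $\Delta(s)\ge\xi$. By (11), the mean count is at most $C\rho^2(1+\log_+(m/\xi))$. Given that one such time occurs by $3m^2$, the conditional mean is at least $c\rho^2h$, by (12). This handles $s\le3m^2$.

Now consider the $j$th block after time $0$, with $j\ge3$. Given the history through block $j-2$, the same argument bounds by $C/h$ the probability that $D_B\le\rho$ somewhere in block $j$. The probability that none of the first $j-2$ blocks is good is at most $Ce^{-cj}$. Summing over $j$ proves (17). By reversibility, (17) also holds backward in time.

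*Step 7. Proof of (16).* Suppose a letter of depth $h$ with triple $A$ occurs at a time $t\in[au,(a+1)u)$. Then $E_A(I_a)$ holds, where $I_a=[(a-1)u,(a+1)u]$. Each pair $(A,a)$ accounts for at most $C$ such letters.

Let $Z$ count the pairs $(A,a)$ with $0\le au<m^2$ for which $E_A(I_a)$ holds. By (13) and the Markov property,
$$\mathbb EZ\le C,\qquad\mathbb EZ^2\le Ch.\tag{18}$$
This proves the case $r=0$.

For $r\ge1$, let $\mathcal B$ be the event that at least one of the following occurs.

1. Some agent occupies nodes more than $\rho/4$ apart at two times in $[-hm^2,hm^2]$ that differ by at most $2u$.
2. At some time in this range, two different triples both have diameter at most $\delta m$.
3. There is no good block inside $[m^2,hm^2/2]$, or none inside $[-hm^2/2,0)$.

The first event has probability at most $Ch2^h\exp(-c2^{h/2})$, and the third at most $Ce^{-ch}$.

For the second, use a grid of $O(h\delta^{-2})$ times with spacing $\lfloor\delta^2m^2\rfloor$. Except with probability $Ch\delta^{-2}e^{-ch^2}$, no agent travels $h\delta m$ between consecutive grid times. At a fixed time, two different triples both have diameter at most $3h\delta m$ with probability at most $C(h\delta)^3$. Altogether $\mathbb P(\mathcal B)\le Ch^{-6}$. By (18) and Cauchy–Schwarz, $\mathcal B$ contributes at most $Ch^{-5/2}$ to $\nu_h$.

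Work outside $\mathcal B$, in a stretch that intersects $[0,m^2)$. If a letter of depth at least $h$ has time $s$ and triple $B$, then $D_B(s)\le\rho$. Hence
$$\xi_B(s):=\min_{B'\ne B}D_{B'}(s)>\delta m .$$
Take a second such letter, with time $s'$ and triple $B'$, assigned to a different episode. We claim:

$(**)$ At some time between $s$ and $s'$, some agent is at least $(\xi_B(s)-\rho)/2$ away from its position at time $s$.

If $B'\ne B$, this holds because $D_{B'}$ changes from at least $\xi_B(s)$ to at most $\rho$. If $B'=B$, then between the two letters an outsider meets a member of $B$. At time $s$ these two agents were at least $\xi_B(s)-\rho$ apart. This proves $(**)$.

Now take a charged letter of depth $h$, with time $t$, triple $A$ and interval $I_a$. Its stretch contains letters of depth at least $h$ assigned to $r$ other episodes. Apply $(**)$ with $(s,B)=(t,A)$ to one of them.

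Agents move at most $\rho/4$ within $I_a$. So the other letter lies outside $I_a$, beyond an endpoint $e$. Also $D_A(e)\le\rho$, whence $\xi_A(e)>\delta m$, and $\xi_A(t)\ge\xi_A(e)-\rho/2$. Measured from time $e$, some agent has therefore traveled at least
$$\xi_A(e)/2-\rho\ \ge\ \xi_A(e)/4$$
by the time of the other letter. No good block intervenes. Thus the event in (17) occurs, forward or backward from $e$, with $\xi=\xi_A(e)/4$.

Let $r=1$. Given the paths of the members of $A$, the other agents at time $e$ are independent with law $\pi$. Every triple other than $A$ contains one of them. So, for $y\ge1$, the conditional probability of $\xi_A(e)\le y$ is at most $Cy/m$. The conditional mean of $\log_+(m/(\xi_A(e)\vee1))$ is therefore bounded. By (17), the pair $(A,a)$ contributes at most $(C/h)\,\mathbb P(E_A(I_a))$ to $\nu_h$.

Let $r=2$, and use (17) with $\xi=\delta m/8$, for which the bound is $C(\log h)/h$. If the two other letters lie on opposite sides of $I_a$, the two events are conditionally independent given the paths on $I_a$.

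Otherwise, by symmetry, they occur at times $e<t_1\le t_2$. Let $\sigma\le t_1$ be the first time after $e$ at which some triple has diameter at most $\rho$ and the displacement since $e$ has reached $\delta m/8$. By $(**)$, some agent occupies two nodes at least $\delta m/4$ apart during $[t_1,t_2]$. So the displacement since $\sigma$ reaches $\delta m/8$ by time $t_2$. The event in (17) thus occurs from $e$ and again from $\sigma$, and the strong Markov property applies.

In both cases $(A,a)$ contributes at most $C(\log h)^2h^{-2}\,\mathbb P(E_A(I_a))$. Summing over $(A,a)$ and using $\mathbb EZ\le C$ proves (16), and with it the theorem. $\square$

**Remark 3.** The argument for (7), with $m$ in place of $T$, shows that $g$ is comparable to the expected number of meetings in $m$ steps of two walkers started together. For the lazy walk on a square two-dimensional torus this gives $t_{\rm meet}\asymp m\log m$. For a directed example, take a ring of $m$ nodes. A walker jumps to a uniform node with probability $1/m$, and otherwise stays or steps forward with equal probabilities. Then $t_{\rm mix}\le2m$ and $g\asymp\sqrt m$. The rate has order $1/m$ for powers of two and $m^{-3/2}$ for every other $n$.

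**Remark 4.** Consider coupled maps $X(t+1)=F(t)f(X(t))$, where a differentiable real map $f$ acts on each coordinate. Along a synchronized orbit with Lyapunov exponent $\chi$, the transverse exponent is $\chi-\gamma$ [9]. The theorems therefore give the order of the threshold for linear stability. On the torus, if $1/(m\log m)\ll\chi\ll1/m$, the synchronized state of a fixed number $n$ of agents is linearly stable for large $m$ exactly when $n$ is a power of two.

**Remark 5.** The last drift inequality in the proof in [13] would imply $\gamma\ge c\,\pi^T\pi$ on every graph. Theorem 1 shows that this quantitative bound is false. Its derivation treats $X(t)$ as a Markov chain without the positions. The qualitative conclusion of [13] does hold in our setting, by Lemma 1.

**Remark 6.** We have not proved that the exceptional set in (4) can be removed. The junction in Theorem 2 lets agents change their order without meeting, and we make no claim for the nearest-neighbor walk on a bare path or ring.
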